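# Equilibrium portfolio rules of risk-averse betweenness investors are dense

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which portfolios can be closed-loop equilibria when the objective is defined implicitly by a betweenness preference over terminal wealth. The market is of Black–Scholes type, with deterministic coefficients, zero interest rate and no constraints. Prescribe any positive continuous multiple of the log-optimal portfolio, as a function of wealth and of the remaining cumulative squared Sharpe ratio, on a compact set that avoids the terminal date. We construct a strictly increasing, strictly risk-averse betweenness preference that has a bounded, locally Lipschitz equilibrium arbitrarily close to this portfolio on the set. The two can also be made equal at finitely many given points. Consequently, when the risk premium does not vanish, the locally uniform limits of regular equilibria are exactly the continuous nonnegative multiples of the log-optimal portfolio. Neither expected utility nor the known equilibria for CRRA betweenness preferences have this density property.

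**Mathematics Subject Classification (2020):** 91G10, 93E20, 35R30

**Keywords:** implicitly defined objective function, betweenness preference, equilibrium strategy, inverse portfolio problem, Black's equation

## 1 Introduction

This paper studies the inverse problem of portfolio selection with an implicitly defined objective. The investor values terminal wealth $X$ at the number $J$ that solves $\mathbb E[K(X,J)]=0$. These are the betweenness preferences of Chew [5] and Dekel [9]. They are time-inconsistent in general, and the investor is assumed to follow an intra-personal equilibrium. We want to know what this model predicts if all we know is that she likes wealth and dislikes risk.

The equilibrium approach is due to Strotz [19]; see [3, 11] for continuous time. Liang, Xia and Zhang [15] characterized closed-loop equilibria for implicit objectives. For constant-relative-risk-aversion (CRRA) betweenness preferences, they and Liang, Xia and Yuan [14] found equilibria that are wealth-independent multiples of the log-optimal portfolio. These works, like the recent well-posedness theory of [16], go from the preference to the strategy.

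For expected utility the inverse problem has a classical answer. An optimal portfolio must solve a partial differential equation found by Black [4]; see Cox and Leland [7], He and Huang [12], and Cox, Hobson and Obłój [6]. Giving up expected utility adds little if the investor can commit. Bernard, Chen and Vanduffel [1] show that, under suitable conditions, the optimal choices of an investor who respects stochastic dominance are also optimal for a concave expected utility. Revealed preference without commitment has been studied for discrete-time consumption [10]. We know of no counterpart of Black's result for equilibrium portfolios.

Our first result, Theorem 3.3, shows that no restriction of Black's kind survives for risk-averse betweenness investors. On compact sets away from the terminal date, every positive continuous multiple of the log-optimal portfolio can be approximated by exact equilibria. Our second result, Corollary 3.4, identifies the closure of the set of regular equilibria when the risk premium does not vanish. The only restriction left is that the investor holds a nonnegative amount of the log-optimal fund. These statements are in the spirit of the theorems of Sonnenschein, Mantel and Debreu [8, 17, 18] and of Boldrin and Montrucchio [2].

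The proof starts from the fact that an equilibrium rule determines its own indifference curves. For each curve we need a solution of a linear parabolic equation that vanishes on it, and we obtain one by solving in the wealth direction. The difficulty is to make the terminal values globally increasing and concave, and ordered from one curve to the next. A rapidly growing solution controls the tails, but it is convex in gains. We make it concave by inserting a region of high, bounded leverage above the observed wealth levels.

Section 2 sets up the model and Section 3 states the results. Section 4 gives the construction and Section 5 concludes. The analytic estimates are proved in the appendices.

## 2 The model

### 2.1 Notation

A function of $x>0$ has *polynomial growth* if it is bounded by $C(x^n+x^{-n})$ for some $C$ and $n$. Variables in subscripts denote partial derivatives, and $a_+=\max(a,0)$.

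### 2.2 Problem formulation

A *market* consists of a horizon $T$ and continuous functions $\mu:[0,T]\to\mathbb R^d$ and $\sigma:[0,T]\to\mathbb R^{d\times d}$, with $\sigma$ invertible. The interest rate is zero. Put
$$\kappa=\sigma^{-1}\mu,\qquad \tau(t)=\int_t^T|\kappa(s)|^2ds .$$
As in [15], a strategy $\mathbf u:[0,T]\times(0,\infty)\to\mathbb R^d$ is *admissible* if it is bounded, right-continuous in $t$, and locally Lipschitz in $x$ uniformly in $t$. Its wealth process solves
$$dX=X\,\mathbf u(t,X)^\top(\mu\,dt+\sigma\,dW)$$
and has moments of all positive and negative orders.

**Definition 2.1.** A function $K:(0,\infty)\times\mathbb R\to\mathbb R$ is a *risk-averse kernel* if the following hold.

1. $K(\cdot,z)\in C^2$, $K_x>0$ and $K_{xx}<0$.
2. $K(x,\cdot)$ is locally Lipschitz and has a zero. On each compact set, $K_z$ is bounded above by a negative constant.
3. $K$ and $K_z$ have polynomial growth, locally uniformly in $z$.

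Such a kernel satisfies Assumption 2.1 of [15]. Hence the objective $J(t,x;\mathbf u)$ is well defined by
$$\mathbb E_{t,x}\big[K(X^{\mathbf u}(T),J(t,x;\mathbf u))\big]=0 .$$
By condition 1, it strictly respects first- and second-order stochastic dominance.

**Definition 2.2** ([15]). An admissible $\hat{\mathbf u}$ is an *equilibrium* if, for all $t<T$, $x>0$ and admissible $\mathbf a$,
$$\limsup_{\epsilon\downarrow0}\epsilon^{-1}\big(J(t,x;\mathbf u_{t,\epsilon,\mathbf a})-J(t,x;\hat{\mathbf u})\big)\le0 .$$
Here $\mathbf u_{t,\epsilon,\mathbf a}$ equals $\mathbf a$ on $[t,t+\epsilon)$ and $\hat{\mathbf u}$ elsewhere.

Write $F(t,x,z)=\mathbb E_{t,x}[K(X^{\hat{\mathbf u}}(T),z)]$. We call $\hat{\mathbf u}$ *regular* if it is continuous and each $F(\cdot,\cdot,z)$ is $C^{1,2}$, with derivatives of polynomial growth locally uniformly in $t<T$.

A *rule* is a locally Lipschitz function $G$ on $[0,\infty)\times(0,\infty)$ that lies between two positive constants. In every market it defines the admissible strategy
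$$\mathbf u^G(t,x)=G(\tau(t),x)\,(\sigma(t)^\top)^{-1}\kappa(t).$$
We say that $K$ *rationalizes* $G$ if $\mathbf u^G$ is a regular equilibrium for $K$ in every market. We write $\pi=xG$.

## 3 Characterization of equilibrium behavior

The first lemma adapts Theorem 3.4 of [15] to kernels that are only Lipschitz in $z$.

**Lemma 3.1.** *Let $K$ be a risk-averse kernel and let $\hat{\mathbf u}$ be regular. Then $F_x>0$. Moreover, $\hat{\mathbf u}$ is an equilibrium if and only if $\hat{\mathbf u}(t,x)$ always maximizes*
$$\mathcal H(u)=xu^\top\mu\,F_x+\tfrac12x^2|\sigma^\top u|^2F_{xx},$$
*where the derivatives are evaluated at $z=J(t,x;\hat{\mathbf u})$.*

*Proof.* For initial values $x'>x$, the ratio $(X^{x'}-X^x)/(x'-x)$ is a stochastic exponential. Its coefficients are bounded while both paths stay in a compact set. So there are a compact set and $c>0$ such that, for all $x'$ near $x$, with probability at least $1/2$ both paths stay in the set and the ratio at $T$ exceeds $c$. Since $K_x>0$, we get $F_x>0$.

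Let $z=J(t,x;\hat{\mathbf u})$ and $e_\epsilon(z')=\mathbb E_{t,x}[K(X^{\mathbf u_{t,\epsilon,\mathbf a}}(T),z')]$. Itô's formula and the identity $F_t+\mathcal H(\hat{\mathbf u})=0$ give
$$e_\epsilon(z)=\epsilon\big(\mathcal H(\mathbf a(t,x))-\mathcal H(\hat{\mathbf u}(t,x))\big)+o(\epsilon).$$
By Definition 2.1 and the moment bounds, the slope of $e_\epsilon$ near $z$ lies between two negative constants independent of $\epsilon$. Thus $J(t,x;\mathbf u_{t,\epsilon,\mathbf a})-z$ equals $e_\epsilon(z)$ times a factor that lies between two positive constants. ∎

**Lemma 3.2.** *Let $K$ be a risk-averse kernel and $G$ a rule. Suppose that for each $z$ the problem*
$$f_\tau=\pi f_x+\tfrac12\pi^2f_{xx},\qquad f(0,\cdot)=K(\cdot,z),\tag{3.1}$$
*has a $C^{1,2}$ solution $f^z$ which, with its derivatives, has polynomial growth locally uniformly in $\tau\geq 0$. Suppose that $f^z$ vanishes along a solution curve of*
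$$dx/d\tau=-\pi/2,\tag{3.2}$$
*and that these curves cover $[0,\infty)\times(0,\infty)$. Then $K$ rationalizes $G$.*

*Proof.* By Itô's formula, $F(t,x,z)=f^z(\tau(t),x)$. Hence $J=z$ on the curve that belongs to $z$. Differentiating along this curve gives
$$0=f_\tau-\tfrac12\pi f_x=\tfrac12\pi(f_x+\pi f_{xx}).$$
Therefore $\mathcal H(u)$ equals a constant minus $\frac{f_x}{2\pi}|x\sigma^\top u-\pi\kappa|^2$, and Lemma 3.1 applies. ∎

**Theorem 3.3.** *Let $Q\subset(0,\infty)^2$ be compact, $Q_0\subset Q$ finite, $G_*:Q\to(0,\infty)$ continuous, and $\varepsilon>0$. There are a rule $G$ and a risk-averse kernel $K$ that rationalizes it such that*
$$|G-G_*|<\varepsilon\ \text{ on }Q,\qquad G=G_*\ \text{ on }Q_0 .$$

The proof is given in Section 4.

**Corollary 3.4.** *Fix a market in which $\kappa$ never vanishes. A continuous function $\mathbf v:[0,T)\times(0,\infty)\to\mathbb R^d$ is a locally uniform limit of regular equilibria for risk-averse kernels if and only if*
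$$\mathbf v(t,x)=m(t,x)(\sigma(t)^\top)^{-1}\kappa(t)\quad\text{with }m\ge0 .$$

*Proof.* Since $F_x>0$ and $\mu\ne0$, the function $\mathcal H$ has a maximum only if $F_{xx}<0$. The maximizer is then a positive multiple of $(\sigma^\top)^{-1}\kappa$. Conversely, $\tau(\cdot)$ is invertible, so Theorem 3.3 applies to $m+1/n$ on an exhausting sequence of compact sets. ∎

For expected utility, Black's equation reads $(1/\pi)_\tau+\frac12\pi_{xx}=0$. It passes, in the sense of distributions, to positive locally uniform limits. The CRRA equilibria of [14, 15] also obey a restriction that survives limits.

**Proposition 3.5.** *Let $G_n(\tau)$ be the multipliers of the equilibria in [15, Theorem 4.5], without constraints, for any sequence of CRRA betweenness preferences covered by that theorem. If $G_n\to G>0$ locally uniformly on an open interval, then $G$ is real analytic there.*

*Proof.* See Appendix B.4. ∎

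**Remark 3.6.** In Theorem 3.3 the equilibrium condition holds exactly, at all dates and all wealth levels. The upper bound of $G$ outside $Q$ depends on $G_*$ and $\varepsilon$. We do not claim that $K$ has no other equilibrium.

## 4 Construction of the preference

### 4.1 The rule

We label wealth by $\zeta\in\mathbb R$, writing $x=\phi(\tau,\zeta)$, and we put $w=e^{-\tau}$.

Let $A>30$. Let $P(w,\zeta)$ be a polynomial in $w$ with real coefficients in $C_c^\infty((-A+1,-26))$, such that $P(0,\cdot)=P(1,\cdot)=0$. For $\zeta\le0$ set
$$\log\phi=\zeta-\frac\tau2-\frac12\int_w^1\big(e^{P(w',\zeta)}-1\big)\frac{dw'}{w'},\qquad G(\tau,\phi)=e^{P}.\tag{4.1}$$
Lemma 4.1 will ensure that $\phi_\zeta>0$. Each curve $\zeta=\text{const}\le0$ solves (3.2).

Let $\theta$ be large, put $\lambda=\theta^2/2$, and define $M>1$ by $M+1/M=2+2\lambda$. For $\zeta\ge0$ set
$$\phi=e^{-\tau/2}\,\frac{e^{M\zeta}+Me^{\zeta/M}}{M+1},\qquad \pi(\tau,\phi)=\phi_\zeta .\tag{4.2}$$
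In this region $1\le G\le M$. The two definitions agree at $\zeta=0$, so $G$ is a rule.

From now on $\partial_\tau$ is taken at fixed $\zeta$. With $g=\pi f_x$, the equation in (3.1) becomes
$$f_\zeta=p\,g,\qquad g_\zeta=2p\,f_\tau+q\,g,\tag{4.3}$$
where
$$(p,q)=\big(e^{-P}(\log\phi)_\zeta,\ P_\zeta+p(e^P-1)\big)\quad(\zeta<0),\qquad (p,q)=(1,2\lambda)\quad(\zeta>0).$$
For $\zeta>0$ this follows from $\phi_{\zeta\zeta}+\phi=(2+2\lambda)\phi_\zeta$. For $\zeta<0$ the coefficients are entire in $w$ and independent of $\theta$. They equal $(1,0)$ if $w=1$ or $\zeta\notin(-A+1,-26)$.

Let $k$ be real or purely imaginary. A *$k$-solution* is a solution of (4.3) whose *profile* $([f],[g])=e^{-k^2\tau/2}(f,g)$ is entire in $w$. Where $p=1$ and $q$ is constant, the Taylor coefficients of $[f]$ and $[g]$ solve
$$y_n''-q\,y_n'=(k^2-2n)\,y_n .\tag{4.4}$$

By Lemma A.1 and (4.4), entire Cauchy data for the profile at one value of $\zeta$ determine a $k$-solution on the whole line. The functions $f,g,f_\tau$ grow at most exponentially in $|\zeta|$. They are continuous at $\zeta=0$, as is $\phi_\tau$. Hence $f$ has the regularity and growth in $(\tau,x)$ required by Lemma 3.2.

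For a family $f^z$ of solutions define, at $\tau=0$,
$$L_1f=g,\qquad L_2f=g-2f_\tau,\qquad L_3f=-f_z+\mathbf 1_{\{z<-12\}}\frac{f}{2|z|}.$$
For $\zeta\le0$ we have $L_1f=xf_x$ and $L_2f=-x^2f_{xx}$. Our families are piecewise $C^1$ in $z$. Statements about $z$-derivatives include the one-sided limits at the finitely many junctions.

### 4.2 Three families of solutions

Let $\psi^z_\omega$ be the $i\omega$-solution whose profile is $(0,1)$ at $\zeta=z$, and write $f_0^z=\psi_0^z$. The next three lemmas are proved in Appendix B.

**Lemma 4.1.** *After a change of the unit of wealth, $A$ and $P$ can be chosen so that:*

1. *$p>0$ for $w\in[0,1]$.*
2. *$Q$ lies in the region $\zeta<0$, with $|G-G_*|<\varepsilon$ on $Q$ and $G=G_*$ on $Q_0$.*
3. *For $z\le-12$ and $i=1,2,3$, we have $L_if_0^z\ge2/5$ on $2z-1\le\zeta\le0$. Also, $g_0^z\ge3/4$ and $|z\,\partial_zg_0^z|\le1/8$ at $\tau=\zeta=0$.*

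The unit of wealth does not affect the theorem. We now fix $A$ and $P$. Unless stated otherwise, the positive constants $C,c$ and the terms $o(1)$, as $\theta\to\infty$, are uniform in all variables.

**Lemma 4.2.** *For $-12\le z\le0$, $\zeta\le0$ and $\tau,\omega\ge0$,*
$$(1+\omega)|\psi^z_\omega|+|\partial_\zeta\psi^z_\omega|+|\partial_z\psi^z_\omega|+(1+\omega)^{-1}|\partial_\tau\psi^z_\omega|\le Ce^{C|\zeta|}.$$
*The same bound holds for $\zeta\ge0$ with $C$ depending on $\theta$.*

**Lemma 4.3.** *For large $\theta$ there is a continuous, piecewise $C^1$ family of $\theta$-solutions $f_1^z$, $z\le0$, such that $f_1^z$ vanishes at $\zeta=z$ and:*

1. *$f_1^z=e^{\lambda\tau}\sinh(\theta(\zeta-z))/(\theta\cosh\theta z)$ for $z,\zeta\in[-26,0]$.*
2. *$L_if_1^z\ge-3\theta/2$ for $z\le-12$, $\zeta\le0$ and $i=1,2,3$.*
3. *$L_if_1^z\ge e^{\theta(2z-\zeta)/2}$ for $\zeta\le2z-1$ and $i=1,2,3$.*
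4. *For $z\le-12$, $\zeta\ge0$ and $\tau=0$,*
$$g_1^z=(1+o(1))e^{(M-1)\zeta},\qquad \partial_\tau g_1^z=(1+o(1))\lambda g_1^z,\qquad z\,\partial_zg_1^z=o(1)\,g_1^z .$$

### 4.3 The kernel

We define solutions $f^z$ in three ranges of $z$, and set
$$K(\phi(0,\zeta),z)=f^z(0,\zeta).$$

**Low levels.** For $z\le-12$ put
$$f^z=\sqrt{|z|/12}\;\big(4\theta f_0^z+f_1^z\big).\tag{4.5}$$

**Middle levels.** For $-12\le z\le0$ put $\delta=-\theta z$ and $r=\theta(\zeta-z)=\delta+\theta\zeta$. We define a function $\ell(\delta)$, together with $R=\log(\ell\cosh\delta)$ and $\gamma=\ell'/\ell$. Start from $\ell(0)=1$. Let $\gamma=1/(1+R)$ until $\ell$ reaches $4\theta$, and let $\gamma=0$ afterwards. Then
$$R'=\tanh\delta+\gamma,\qquad R\ge\delta,\qquad \ell=4\theta\ \text{ for }z\le-11.\tag{4.6}$$

Indeed, $\tanh\delta+1/(1+\delta)\ge1$ gives $R\ge\delta$ while $\ell$ grows. Afterwards this follows from $\ell\ge2$. During growth we then have $\ell\le1+\delta$ and $R\le\delta+\log(1+\delta)$. Consequently
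$$\log\ell\ge\log(1+\delta)-\int_0^\infty\frac{\log(1+s)}{(1+s)^2}ds=\log(1+\delta)-1 .$$
The last claim in (4.6) follows because $11/e>4$.

Let $\chi(z)$ be smooth and nonincreasing, equal to $1$ for $z\le-12$ and to $0$ for $z\ge-11$. Put
$$\rho_1(r)=\ell\cosh\big((|r|-R)_+\big),\qquad \rho_2(r)=\ell+\frac{\cosh r}{\cosh\delta},\qquad \rho=(1-\chi)\rho_1+\chi\rho_2 .$$
For $|r|\ge R$, the function $\rho_1-\cosh r/\cosh\delta$ equals $\frac12(\ell e^R-1/\cosh\delta)e^{-|r|}$. It follows that
$$\rho_2\ge\rho_1,\qquad \Big|\int_0^r(\rho_2-\rho_1)\Big|\le\ell\big(1+(|r|-R)_+\big)\le2\rho_1(r).\tag{4.7}$$

The same function is even and $C^1$, and its second derivative has bounded variation. Its $\delta$-derivative is continuous, with first derivative of bounded variation. All the corresponding norms are polynomially bounded in $\theta$. Therefore
$$\rho_1(r)-\frac{\cosh r}{\cosh\delta}=\int_0^\infty\beta(\omega,z)\cos(\omega(\zeta-z))\,d\omega,$$
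with $|\beta|\le\theta^C(1+\omega)^{-3}$ and $|\beta_z|\le\theta^C(1+\omega)^{-2}$. Define
$$f^z=f_1^z+\chi\ell f_0^z+(1-\chi)\int_0^\infty\beta(\omega,z)\,\psi_\omega^z\,d\omega.\tag{4.8}$$
By Lemma 4.2, this solution has the regularity and growth required by Lemma 3.2. It satisfies $g^z(0,\zeta)=\rho(r)$ on $[-26,0]$. At $z=-12$ it agrees with (4.5), and at $z=0$ it equals $f_1^0$.

**High levels.** By (4.4), $f^0=e^{\lambda\tau}v(\zeta)$ for $\zeta\ge0$, where
$$v(\zeta)=\frac{M}{M^2-1}\big(e^{(M-1)\zeta}-e^{(1/M-1)\zeta}\big).$$
For $z\ge0$ put
$$f^z=f^0-v(z).\tag{4.9}$$

The next lemma shows how the leverage in (4.2) produces concavity.

**Lemma 4.4.** *Suppose that $L_2f>0$ at $\zeta=0$. Suppose also that, at $\tau=0$ and for $\zeta\ge0$, we have $g>0$ and $g''-2\lambda g'\le4\lambda g$ in the sense of distributions. Then $f_{xx}(0,\cdot)<0$ for $\zeta\ge0$.*

*Proof.* Let $H=\phi_\zeta(0,\cdot)$, so that $f_x=g/H$. We have $H''-2\lambda H'=2H'-H$, and $H'/H$ increases from the value $2\lambda+1$. The function $\Delta=gH'-g'H$ therefore satisfies
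$$\Delta(0)=L_2f>0,\qquad \Delta'-2\lambda\Delta\ge g\,(2H'-H-4\lambda H)>0 .$$
Hence $\Delta>0$, that is, $(g/H)'<0$. ∎

### 4.4 Proof of Theorem 3.3

For $z\le0$, $f^z$ vanishes on the curve $\zeta=z$.

For $z>0$, it vanishes on the curve $e^{\lambda\tau}v(\zeta)=v(z)$. Since $v'=e^{-\zeta}\phi_\zeta(0,\cdot)$, we have $f_x^0=e^{(\lambda+1/2)\tau-\zeta}$ for $\zeta\ge0$. Thus $f_x^0+\pi f^0_{xx}=0$ there, and these curves solve (3.2).

Together the curves cover the domain. In particular, each $K(x,\cdot)$ has a zero. Condition 3 of Definition 2.1 follows from (4.4) and Lemma 4.2, and $K_z$ is continuous on each closed piece. By Lemma 3.2, it remains to prove that, for large $\theta$,
$$K_x>0,\qquad K_{xx}<0,\qquad K_z<0.\tag{4.10}$$

**Case 1: $z\le-12$, $\zeta\le0$.** We need $L_i(4\theta f_0^z+f_1^z)>0$ for $i=1,2,3$. For $\zeta\ge2z-1$ this follows from Lemmas 4.1(3) and 4.3(2), since $8/5>3/2$.

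Now let $\zeta\le2z-1$. Then $|L_if_0^z|\le C(2z-\zeta)$. For $z\ge-A$ this follows from (4.4), and for $z\le-A$ from $f_0^z=\zeta-z$. So the term in Lemma 4.3(3) dominates.

**Case 2: $z\le-12$, $\zeta\ge0$.** Here $g''-2\lambda g'=2g_\tau$ and $\partial_\zeta L_3f=-g_z+g/(2|z|)$. By Case 1 and Lemma 4.4, it suffices to prove
$$g>0,\qquad g_\tau\le2\lambda g,\qquad |z|\,g_z\le g/2\tag{4.11}$$
at $\tau=0$ for $g=4\theta g_0^z+g_1^z$.

Let $f_n,g_n$ be the Taylor coefficients of $(f_0^z,g_0^z)$ at $\zeta=0$. They do not depend on $\theta$. For $z\le-A$, neither $g_n$ nor $nf_n$ depends on $z$, because $f_0^z=f_0^{-A}-A-z$. With $\lambda_n=\sqrt{\lambda^2-2n}$,
$$e^{-2\lambda\zeta}g_0^z=\sum_n w^ne^{-\lambda\zeta}\Big(g_n\cosh\lambda_n\zeta+(\lambda g_n-2nf_n)\frac{\sinh\lambda_n\zeta}{\lambda_n}\Big).$$
The $n$th coefficient is bounded by $|g_n|+2n|f_n|/\lambda$. As $\theta\to\infty$ it tends to $g_n$ uniformly on $0\le\zeta\le\theta$.

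Hence, at $\tau=0$, the vector $e^{-2\lambda\zeta}(g_0^z,\partial_\tau g_0^z,z\,\partial_zg_0^z)$ is bounded. On $[0,\theta]$ it is within $o(1)$ of its value at $\zeta=0$. By Lemmas 4.1(3) and 4.3(4), both $g_0^z$ and $g_1^z$ satisfy (4.11) on $[0,\theta]$. For $\zeta\ge\theta$ we have $\theta e^{2\lambda\zeta}=o(g_1^z)$, because $M-1\ge2\lambda+\frac12$. Lemma 4.3(4) then gives (4.11) for the sum.

**Case 3: $-12\le z\le0$, $\zeta\le-25$.** Here $2z-\zeta\ge|\zeta|/25\geq 1$. By Lemmas 4.2 and 4.3(3),
$$L_if^z\ge e^{\theta|\zeta|/50}-\theta^Ce^{C|\zeta|}>0 .$$

**Case 4: $-12\le z\le0$, $-25\le\zeta\le0$.** Here $r\le\delta\le R$, and
$$L_1f=\rho,\qquad L_2f=\rho-\theta\,\partial_r\rho,\qquad L_3f=\rho(r)+\int_0^r\partial_\delta\rho .$$
We have $\partial_r\rho_1\le0$ and $\partial_r\rho_2\le1$, while $\rho_2>4\theta$ wherever $\chi>0$. So $L_1f$ and $L_2f$ are positive.

Consider the expression for $L_3f$ with $\rho_1$ in place of $\rho$. For $r\ge-R$ it equals $\ell(1+\gamma r)>0$. For $r=-R-s$ with $s>0$ it equals
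$$\ell\big[\cosh s-\gamma(R+\sinh s)+R'(\cosh s-1)\big].$$
If $\gamma=1/(1+R)$, then $\chi=0$, and this is at least $\ell\gamma(2\cosh s-\sinh s-1)>0$.

If $\gamma=0$, the expression for $\rho_1$ is at least $\rho_1(r)$. So is the expression for $\rho_2$, which is
$$\ell+\frac{\cosh r-\tanh\delta\,\sinh r}{\cosh\delta}.$$
By (4.7), the derivative of $\chi$ contributes only $O(\rho_1(r)/\theta)$. Hence $L_3f>0$.

**Case 5: $-12\le z\le0$, $\zeta\ge0$.** We use the classical kernel of the telegraph equation; see [13]. Let $I_0,I_1$ be the modified Bessel functions, put $h=\sqrt{\zeta^2-y^2}$, and define a measure on $[-\zeta,\zeta]$ by
$$\nu_\zeta(dy)=e^{\lambda\zeta}\Big[\operatorname{Dirac}_\zeta(dy)+\frac\lambda2\Big(I_0(\lambda h)+\frac{\zeta+y}{h}I_1(\lambda h)\Big)dy\Big].$$
This measure is positive, and $\nu_\zeta(dy)\ge\nu_\zeta(-dy)$ for $y>0$.

With $\Sigma^2=\lambda^2+k^2$, the identity $\frac12\int_{-\zeta}^{\zeta}I_0(\lambda h)e^{ky}dy=\sinh(\Sigma\zeta)/\Sigma$ gives
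$$\int e^{ky}\nu_\zeta(dy)=e^{\lambda\zeta}\Big(\cosh\Sigma\zeta+(\lambda+k)\frac{\sinh\Sigma\zeta}{\Sigma}\Big).$$
This is how (4.3) continues the profile $[g]=e^{k\zeta}$ across $\zeta=0$, since the continuation has value $1$ and slope $k+2\lambda$ there. Superposition in (4.8) yields
$$g^z(0,\zeta)=\int\rho(\delta+\theta y)\,\nu_\zeta(dy)>0,\qquad g''-2\lambda g'=\theta^2\int\partial_r^2\rho\,d\nu_\zeta\le2\lambda g .$$
Lemma 4.4 now gives $K_{xx}<0$.

By Case 4, $K_z<0$ will follow if $g^z(0,\zeta)$ is nondecreasing in $\delta$. By the asymmetry of $\nu_\zeta$, it suffices that $\rho(\delta+y)$ and $\rho(\delta+y)+\rho(\delta-y)$ be nondecreasing in $\delta$ for each $y\ge0$.

For $\rho_2$ these functions are $\ell+\cosh y+\tanh\delta\sinh y$ and $2\ell+2\cosh y$, and the claim is clear. For $\rho_1$ put $s_\pm=(y\pm\delta-R)_+$. Then
$$\frac{d}{d\delta}\rho_1(\delta\pm y)=\ell\big[\gamma e^{-s_\pm}\pm(1\mp\tanh\delta)\sinh s_\pm\big].$$
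With the upper sign this is nonnegative. The sum of the two is also nonnegative, because $\sinh s_+\ge e^{2\delta}\sinh s_-$. Finally, $\chi$ is nondecreasing in $\delta$ and $\rho_2\ge\rho_1$, so the claim holds for $\rho$.

**Case 6: $z\ge0$.** By (4.9), $K_x$ and $K_{xx}$ are the same as for $z=0$, and $K_z=-v'(z)<0$.

This proves (4.10) and the theorem. ∎

## 5 Conclusions

In an unconstrained Black–Scholes market with nonvanishing risk premium, risk aversion and betweenness force regular equilibrium portfolios to be positive multiples of the log-optimal fund. They impose no further restriction that survives locally uniform limits before the terminal date. In particular, any finite set of such observations, at distinct pairs of date and wealth, is consistent with the model. Sharper predictions require further assumptions on preferences, such as the homogeneity used in [14, 15].

## Appendix A. Estimates for the system (4.3)

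On profiles, $\partial_\tau=-w\partial_w$. The letter $\Omega$ denotes a small convex complex neighborhood of $[0,1]$. It may shrink finitely many times, but it does not depend on $\theta$ or $k$. The first two lemmas use Ovsyannikov's classical method of shrinking domains.

**Lemma A.1.** *Let $\zeta$ range over a compact interval in $(-\infty,0]$. Suppose that $p,q$ are bounded and holomorphic in $w$ on a disc, and that the Cauchy data are holomorphic and bounded by $1$ there. Then (4.3) has a unique holomorphic profile with these data. On each smaller concentric disc it is bounded by $Ce^{C|k|}$ and depends continuously on $p$, $q$ and the data.*

*Proof.* Apply Picard iteration to
$$[f]_\zeta=p[g],\qquad [g]_\zeta=p(k^2+2\partial_\tau)[f]+q[g].$$
The operator $k^2+2\partial_\tau$ cannot act in two consecutive steps. Shrink the disc in $j$ equal steps and use Cauchy's inequality. The $j$th term is then at most $C^j(|k|^2+j)^{(j+1)/2}/j!$. This bound gives all the assertions. ∎

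For $V=(k[f],[g])$, the system with a forcing term $\mathbf r$ reads
$$V_\zeta=kp\begin{pmatrix}0&1\\1&0\end{pmatrix}V+\mathcal BV+\mathbf r,\qquad \mathcal BV=\big(0,\ 2k^{-1}p\,\partial_\tau V_1+qV_2\big).$$

**Lemma A.2.** *Let $|k|\ge1$ and $\zeta,\zeta_0\le0$. Let $\Psi(w,\zeta)$ be real and $C|k|$-Lipschitz in $w$. Suppose that it increases away from $\zeta_0$ at rate at least $|\operatorname{Re}(kp)|$. If $|V(\cdot,\zeta_0)|\le e^\Psi$ and $|\mathbf r|\le e^\Psi$ on $\Omega$, then on a smaller $\Omega$,*
$$|V|\le Ce^{C|\zeta-\zeta_0|}e^\Psi\qquad\text{for }|\zeta-\zeta_0|\le c|k| .$$

*Proof.* The propagator of the matrix term has norm at most $\exp\int|\operatorname{Re}(kp)|$. So it does not increase the norm $\sup|V|e^{-\Psi}$. Iterate Duhamel's formula. For the term with $j$ factors $\mathcal B$, shrink $\Omega$ in $j$ steps and use Cauchy's inequality with radius $c\min(1/j,1/|k|)$. Each factor then costs at most $C(1+j/|k|)$. With $l=|\zeta-\zeta_0|$, the term is at most
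$$(1+l)\big[(Cl)^j/j!+(Cl/|k|)^j\big].$$
Summing over $j$ gives the result. ∎

Let $S$ be entire and real on the real axis. It may range over a compact family. We say that an entire function $a=\sum a_nw^n$, depending on $\theta$, *has phase $S$* if:

- $|a|\le e^{C\theta}$ on each fixed disc, with $C$ depending on the disc;
- its *amplitude* $ae^{-\theta S}$ is bounded on $\Omega$.

Let $\Pi$ denote truncation at degree $N\theta$. For any $C'$, Cauchy's inequality on $|w|=4$ shows that, for large fixed $N$,
$$\sum_{n>N\theta}2^n|a_n|\le e^{-C'\theta}.\tag{A.1}$$

**Lemma A.3.**

1. *Let $a$ have phase $S$ and degree at most $N\theta$. There is $C_1$ such that, for every $m$ holomorphic on $|n|\le C_1\theta$,*
$$\Big|\sum m(n)a_nw^n\Big|\le C\sup|m|\,|e^{\theta S(w)}|\quad\text{on a smaller }\Omega .$$
2. *Let $a,b$ have phase $S$, with amplitudes $\alpha$ and $\alpha+o(1)$. Let $\Sigma\ge\theta$ and $\Sigma_n=\sqrt{\Sigma^2-2n}$. Uniformly in $y\ge0$, with $s=y/\Sigma$ and $w=e^{-s}$,*
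$$\sum_n\Big(a_n\cosh\Sigma_ny+b_n\frac{\Sigma}{\Sigma_n}\sinh\Sigma_ny\Big)=e^{\Sigma y+\theta S(w)}\Big(\alpha(w)\,e^{-\frac s2(\theta wS'(w)/\Sigma)^2}+o(1)\Big).$$

The last exponential lies in $[c,1]$. Also, $\theta|S(w)-S(1)|\le Cy$.

*Proof.* For a polynomial $a$ as in part 1, we claim that
$$|(w\partial_w)^ja|\le C\big(C\min(j+\theta|w|,\theta)\big)^j|e^{\theta S}|.\tag{A.2}$$
For $1\le j\le\theta$, use Cauchy's inequality in $\log w$ with radius $cj/(j+\theta|w|)$. For $j\ge\theta$, use the bound $(N\theta)^je^{C\theta}$. Part 1 follows by expanding $m$ in its Taylor series.

In part 2, the factors multiplying $a_n$ and $b_n$ are at most $e^{\Sigma y}$ in modulus. By (A.1) we may therefore truncate. The sum becomes
$$\sum c_n^+e^{\Sigma_ny}+\sum c_n^-e^{-\Sigma_ny}.$$
By part 1 with $m(n)=\Sigma/\Sigma_n-1$, the polynomials $c^+$ and $c^-$ have amplitudes $\alpha+o(1)$ and $o(1)$. Part 1 at $w=1$ bounds the second sum by $o(1)e^{\theta S(1)-(\Sigma-C)y}$, which is negligible.

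The first sum is $e^{\Sigma y}\sum m(n)c_n^+w^n$, where
$$\log m(n)=y\Big(\Sigma_n-\Sigma+\frac n\Sigma\Big)=-\frac{sn^2}{2\Sigma^2}+O\Big(\frac{s|n|^3}{\Sigma^4}\Big).$$

Suppose first that $s\le2\log\theta$. Bound the Taylor coefficient $m_j$ of $m$ on the circle $|n|=\theta\sqrt{\min(j,\theta)/(1+s)}$, where $|m|\le e^{Cj}$. With (A.2) this gives, for $j\ge1$,
$$|m_j(w\partial_w)^jc^+|\,e^{-\theta S}\le C\Big(\frac C{\sqrt j}+C\sqrt{\frac{1+s}{\theta}}\Big)^j .$$
The same bound holds for $m_j(\theta wS')^j$. For fixed $j$,
$$m_j\,e^{-\theta S}(w\partial_w)^jc^+=m_j(\theta wS')^j\alpha+o(1).$$
Summing over $j$ gives $e^{\theta S}\big(m(\theta wS')\alpha+o(1)\big)$, as asserted.

If $s\ge2\log\theta$, then $w\le\theta^{-2}$. Cauchy's inequality on $|w|=1/\theta$ gives $|c_n^+|\le C\theta^ne^{\theta S(0)}$. Since $0<m(n)\le1$, both sides of the asserted formula equal $e^{\Sigma y+\theta S(0)}(\alpha(0)+o(1))$. ∎

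## Appendix B. Remaining proofs

### B.1 Proof of Lemma 4.1

Approximate $G_*$ on $Q$ by a smooth positive function $\tilde G$ that equals $1$ outside a compact subset of $(0,\infty)^2$. Let $\tilde\phi(\cdot,\zeta)$ solve (3.2) for $\tilde G$, starting from $e^\zeta$. Then $(\log\tilde\phi)_\zeta$ is bounded below by a positive constant.

The function $\tilde P(w,\zeta)=\log\tilde G(\tau,\tilde\phi)$ has compact support in $(0,1)\times\mathbb R$. A change of unit translates $\zeta$. We may thus assume that this support lies in $(0,1)\times(-A+1,-26)$ and that $Q\subset\{x<e^{-\tau/2}\}$.

Choose a closed disc $D$ centered at $w=1$ that does not meet the $w$-support of $\tilde P$. Extend $\tilde P/(w(1-w))$ by zero to $[0,1]\cup D$. Using a partition of unity in $w$, approximate it, together with its first $\zeta$-derivative, by a finite sum of products of a function of $w$ and a function of $\zeta$. By Mergelyan's theorem, the functions of $w$ may be replaced by real polynomials. Multiply the result by $w(1-w)$ to obtain $P$.

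As the approximation improves, $\log\phi-\log\tilde\phi$ and its $\zeta$-derivative tend to zero uniformly for $w\in[0,1]$. Hence $p>0$, and $G\to\tilde G$ uniformly on $Q$. Moreover, $(p,q)\to(1,0)$ uniformly on $D$.

If $(p,q)=(1,0)$, then $f_0^z=\zeta-z$. In the range of assertion 3 this function has $L_1=L_2=1$ and $L_3\ge11/24$. In general, $\partial_zf_0^z$ is the solution with Cauchy data $-(p,q)$ at $z$. So the continuous dependence in Lemma A.1 gives assertion 3 for $-A\le z\le-12$. For $z\le-A$ it follows from $f_0^z=f_0^{-A}-A-z$.

To match $G_*$ on $Q_0$, take a small $\epsilon_0$ and arrange that $|\tilde G-G_*|<\epsilon_0/2$ on $Q$. Add to $\tilde G$ disjoint bumps of heights $h_j\in[-\epsilon_0,\epsilon_0]$ at the points of $Q_0$. The same partition and the same polynomials can be used for all $h$. The resulting $G^h$ is continuous in $h$, and we can make it lie within $\epsilon_0/2$ of the perturbed target on $Q$. The map
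$$h\mapsto h-(G^h-G_*)|_{Q_0}$$
then sends the cube into itself. Brouwer's theorem gives the required $h$. ∎

### B.2 Proof of Lemma 4.2

Let $k=i\omega$ with $\omega\ge1$. We have $|\operatorname{Re}(kp)|\le C\omega|\operatorname{Im}w|$, and the left side vanishes for $\zeta\le-A$. Apply Lemma A.2 with
$$\Psi=C\omega|\operatorname{Im}w|\min(|\zeta-z|,A)$$
to $\psi_\omega^z$ and to $\partial_z\psi_\omega^z$, whose Cauchy profile is $(-1,0)$. Since $\Psi=0$ for real $w$, this proves the bound for $|\zeta-z|\le c\omega$. The $\tau$-derivative is handled by Cauchy's inequality with radius $c/\omega$.

For all $\omega\ge0$, Lemma A.1 and (4.4) give the bound $Ce^{C\omega}(1+|\zeta|)$. This covers the remaining cases with $\zeta\le0$. For $\zeta\ge0$ the profile is independent of $w$, and the bound follows by solving (4.4) with $n=0$. ∎

### B.3 Proof of Lemma 4.3

Choose $\Omega$ so that $\operatorname{Re}p>0$ on it. Put
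$$Y(w,\zeta)=\int_0^\zeta p,\qquad Z(w,\zeta)=\int_0^\zeta\Big(pY_\tau+\frac q2\Big).$$
Both are entire in $w$, and $Y(1,\zeta)=\zeta$. On $[-26,0]$ we have $Y=\zeta$ and $Z=0$.

**Step 1: an expansion for $-A\le z\le0$.** Let $\eta=(1+e^{2\theta z})^{-1}$. Define $f_1^z$ by the Cauchy data
$$[f]=0,\qquad [g]=2\eta\,\Pi e^{\theta Y(\cdot,z)+Z(\cdot,z)}\qquad\text{at }\zeta=z,$$
with $N$ large and fixed. Assertion 1 is immediate.

Put $S^+=Y(w,\zeta)$, $S^-=2Y(w,z)-Y(w,\zeta)$ and $\Psi=\theta\max\operatorname{Re}S^\pm$. We claim the following WKB expansion on $\Omega\times[-A-1,0]$:
$$\begin{aligned}\theta[f_1^z]&=\eta\big(e^{\theta S^+}a^+-e^{\theta S^-}a^-\big)+O(\theta^{-3}e^\Psi),\\ [g_1^z]&=\eta\big(e^{\theta S^+}b^++e^{\theta S^-}b^-\big)+O(\theta^{-3}e^\Psi),\end{aligned}\tag{B.1}$$
where $b^\pm=a^\pm\pm a_\zeta^\pm/(\theta p)$.

Indeed, substitution in (4.3) gives
$$a_\zeta^\pm=\Big(\frac q2\pm pS_\tau^\pm\Big)a^\pm\pm\frac1{2\theta}\Big(2p\,a^\pm_\tau+\frac qp\,a_\zeta^\pm-\Big(\frac{a_\zeta^\pm}{p}\Big)_\zeta\Big).$$
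The conditions at $\zeta=z$ are $a^+=a^-$ and $b^++b^-=2e^Z$. Solve these equations in powers of $1/\theta$ up to order ten. Each coefficient solves a linear ordinary differential equation, so it is smooth in $(\zeta,z)$ and holomorphic in $w$. The leading coefficient of $a^+$ is $e^{Z(w,\zeta)}$, which does not depend on $z$. The leading coefficient $\alpha$ of $a^-$ is positive for $w\in[0,1]$.

By (A.1) and Lemma A.2, the remainder is $O(\theta^{-9}e^\Psi)$. Its $z$-derivative solves the same system, with data and forcing larger by a factor $O(\theta)$. Each $\tau$-derivative also costs a factor $O(\theta)$. So (B.1) holds, and it may be differentiated once in $z$ and twice in $\tau$. The bounds $e^{C\theta}$ on discs, needed below for Lemma A.3, come from Lemma A.1.

**Step 2: assertions 2–4 for $-A\le z\le0$.** The $S^-$ term contributes to $L_1,L_2,L_3$ the amount $\eta e^{\theta S^-}(\alpha+o(1))$ multiplied, respectively, by
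$$1,\qquad\theta,\qquad 2p(w,z)-1-\tanh\theta z .$$
The last factor is at least $1$ for $z\ge-26$, and it equals $2p(w,z)+o(1)$ otherwise.

At $w=1$ we have $S^-=2z-\zeta$, and the $S^+$ term contributes $O(\theta e^{\theta\zeta})$. For $\zeta\ge-1$ this contribution is at least $-(1+o(1))\theta$, since $Z=0$ there. This proves assertions 2 and 3 for $\zeta\ge-A-1$.

For $\zeta\le-A-1$, each $L_if_1^z$ is the value at $\tau=0$ of a solution $\Xi$ of the heat equation. Divide $\Xi$ by $\theta$ if $i=2$. By (B.1), the profiles of $\Xi$ and $-\Xi_\zeta/\theta$ at $\zeta=-A-1$ have phase $S^-$. Their amplitudes differ by $o(1)$ and are bounded below by a positive constant on $[0,1]$. Lemma A.3(2) with $\Sigma=\theta$ yields
$$L_if_1^z\ge c\exp\big(\theta(2z-\zeta)-C|\zeta+A+1|\big).$$
This gives assertions 2 and 3 for the remaining $\zeta$.

For $\zeta\ge0$, the Taylor coefficients of $e^{-\lambda\zeta}[g]$ solve $y_n''=(\Sigma^2-2n)y_n$ with $\Sigma^2=\lambda^2+2\lambda$. Note that $\lambda+\Sigma=M-1$. The data for Lemma A.3(2) are
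$$a=[g],\qquad b=(\lambda[g]+2[f_\tau])/\Sigma\qquad\text{at }\zeta=0 .$$
For $z\le-12$, (B.1) shows that they have phase $0$ and amplitude $1+o(1)$. The same holds for the solution $\partial_\tau f_1^z/\lambda$. For $\partial_zf_1^z$ the amplitudes are $o(1)$, because the leading $S^+$ term does not depend on $z$. This proves assertion 4.

**Step 3: $z\le-A$.** Write $\frac12[g_1^{-A}](w,-A)=\sum_{n\le N\theta}b_nw^n$. This polynomial has phase $S=Y(\cdot,-A)$ and amplitude $e^{Z(\cdot,-A)}+o(1)$. With $\theta_n=\sqrt{\theta^2-2n}$, the function
$$E(\tau,y)=\sum_{n\le N\theta}\frac{b_n}{\theta_n}\,e^{(\lambda-n)\tau+\theta_n(y+A)}$$
solves the heat equation. Let $f_1^z$ be the $\theta$-solution given by the reflection formula
$$f_1^z=E(\tau,\zeta)-E(\tau,2z-\zeta)\qquad\text{for }\zeta\le-A+1.\tag{B.2}$$
It vanishes at $\zeta=z$, and for $z=-A$ it agrees with the solution of Step 1.

Let $j\le2$ and $y\le-A+1$. Lemma A.3(1) gives, on $\Omega$,
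$$|[\partial_y^jE]|\le C\theta^{j-1}|e^{\theta S}|\,e^{(\theta-C)(y+A)}.\tag{B.3}$$
On fixed discs, the left side is at most $e^{C\theta+\theta(y+A)/2}$.

Apply Lemma A.2 from $\zeta_0=-A+1$ with $\Psi=\theta\operatorname{Re}Y$. By (B.3), the profiles of $f_1^z-f_1^{-A}$ and $z\,\partial_zf_1^z$ are $O(e^{-\theta}e^\Psi)$ on $[-A+1,0]$. The estimates of Step 2 therefore give assertion 4, and they give assertion 2 on this interval.

It remains to treat $\zeta\le-A+1$. By (B.3), $\partial_y^jE(0,y)=o(1)$ for $y\le-A+1$. For $y\ge-A$, Lemma A.3 gives
$$\partial_y^jE(0,y)=(1+o(1))\,\theta^{j-1}\mathcal E(y),\qquad \mathcal E(y)\ge c\,e^{\theta y-C(y+A)},$$
with $\mathcal E$ independent of $j$. Put $y=2z-\zeta$. By (B.2), up to terms $o(1)$, the quantities $L_1f_1^z,L_2f_1^z,L_3f_1^z$ are
$$E_y,\qquad E_y+E_{yy},\qquad 2E_y-\frac{E}{2|z|},$$
evaluated at $(0,y)$. Assertions 2 and 3 follow. ∎

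### B.4 Proof of Proposition 3.5

Fix $\tau_0<\tau_1$ in the interval, and fix one level of the $n$th preference. Since the strategy does not depend on wealth, the continuation function at $\tau_0$ is increasing and concave. Rescale it and its argument to obtain a function $U_n$ with $U_n(1)=0$ and $U_n(1/2)=-1$. Then $U_n(x)\le2x$.

By the first-order condition, the indifference curve solves (3.2). Hence, for $\xi\sim\mathcal N(0,1)$ and $\tau_0\le\tau\le\tau_1$,
$$\mathbb E\,U_n\big(e^{m_n+\sqrt{s_n}\,\xi}\big)=0,\qquad s_n=\int_{\tau_0}^\tau G_n^2,\qquad m_n=\frac12\int_{\tau_0}^\tau(G_n-G_n^2).$$
At $\tau=\tau_1$ this bounds the corresponding expectation of $|U_n|$. So a subsequence of $U_n$ converges locally uniformly to a nonconstant nondecreasing function $U$. For $\tau<\tau_1$ the Gaussian variance is strictly smaller, which gives uniform integrability. The identity therefore passes to the limit.

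The function $(m,s)\mapsto\mathbb E\,U(e^{m+\sqrt s\,\xi})$ is analytic for $0<s<s(\tau_1)$ and has positive $m$-derivative. Thus $m$ is an analytic function of $s$, and so is $1/G=1+2\,dm/ds$. Since $ds/d\tau=G^2$, it follows that $G$ is analytic in $\tau$. ∎
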